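# Limits of Accuracy for *Pk*-anonymous Microdata Release via Post Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The post randomization method (PRAM) passes every record through a common transition matrix. Ikarashi, Kikuchi, Chida and Takahashi characterized the matrices that achieve $Pk$-anonymity and left the theory of their utility open. We ask how accurately a cross tabulation can be reconstructed under the best such matrix.

For $n$ records with $d$ possible values and $1<k<n$, put $\lambda=\sqrt{(n-1)/(k-1)}$. First, we prove that the least worst-case mean squared error of an unbiased reconstruction is $C^*n(d-1)\lambda/(\lambda-1)^2$ with $2\le C^*<4$. For $k\ll n$ this is of order $\sqrt{n(k-1)}$ per cell. Second, we locate the constant as $d+\lambda\to\infty$. It is $2+d/\lambda+o(1)$ if $d\le\lambda$, it tends to $4$ if $d/\lambda\to\infty$, and it is determined to within $0.122+o(1)$ in between. The lower bounds extend to biased estimators under an explicit sample-size condition. They rest on new bounds for the stable rank of a matrix with bounded cross-ratios. Finally, if persons may be assigned different matrices and $n\gg kd$, the optimal error per cell falls to order $k$.

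## 1 Introduction

PRAM [10] protects a table by randomizing each record independently. The analyst then reconstructs cross tabulations from the randomized records. Ikarashi et al. [8] introduced $Pk$-anonymity to measure the anonymity of such a release. It requires that no adversary, whatever its background knowledge, can link a person to a record with posterior probability above $1/k$. They showed that PRAM has this property exactly when all cross-ratios of its matrix are at most $\lambda^2=(n-1)/(k-1)$.

### 1.1 Motivations

The formula of [8] is tight for each given matrix, so any improvement must come from choosing a better matrix. That paper calibrates one family, retention-replacement perturbation [1] applied to each attribute, and evaluates it by experiment. How much better can another matrix be?

The theory of local differential privacy (LDP) does not answer this question. Put $\varepsilon=\ln\lambda$. Every $\varepsilon$-LDP matrix is $Pk$-anonymous, but a $Pk$-anonymous matrix need only be $2\varepsilon$-LDP. For $k\ll n$, the known LDP results therefore place the optimal squared error per cell between the orders $k$ and $\sqrt{nk}$.

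The methods behind those results do not transfer either. They reduce to columns with two distinct entries, or they symmetrize the matrix by a public random relabeling. A cross-ratio bound permits neither step. Indeed, we exhibit an asymmetric $Pk$-anonymous matrix that beats the optimal $\varepsilon$-LDP matrix.

### 1.2 Contributions

We make three contributions.

**Bounding the Stable Rank.** The stable rank of a positive matrix with cross-ratios at most $\lambda^2$ is at most $(1/4+o(1))\lambda$ as $\lambda\to\infty$. It is at most $\varepsilon\coth\varepsilon$ when $\lambda^2\le3$. Both bounds are sharp as the dimension grows (Theorem 2).

**Locating the Optimal Error.** Theorem 4 concerns worst-case squared error and unbiased reconstruction.

1. For all parameters, the optimal error is determined within a factor of $2$.
2. If $d\le\lambda$ and $\lambda\to\infty$, retention-replacement applied to the *joint* attribute is asymptotically optimal among all $Pk$-anonymous matrices.
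3. If $d/\lambda\to\infty$, subset selection is asymptotically optimal. This includes bounded $\lambda$, where the stable rank alone is insufficient.

Theorem 5 extends the lower bounds to biased estimators when $n$ is large enough. In two settings taken from [8], the error of unbiased reconstruction can be divided by about $43$ and $98$. No matrix divides it by more than about $50$ and $101$, respectively.

**Identifying the Obstacle.** The order $\sqrt{nk}$ is the price of using one matrix for everybody. With publicly assigned matrices and $n\gg kd$, the optimal error per cell has order $k$ (Theorem 6).

### 1.3 Related Work

**On Optimal Local Randomizers.** Subset selection is due to Wang et al. [18] and Ye and Barg [20]. Its optimality under LDP was proved asymptotically in [21], and exactly for unbiased estimators by Park et al. [14] and Pan [13]. Shvets [15] treats local Rényi constraints, and Ayed et al. [2] optimize PRAM under differential privacy. Our upper bounds for a common matrix use subset selection. What is new is the converse over the larger class of $Pk$-anonymous matrices. Passing from a trace of Fisher information to a risk bound is standard [3, 15], and the two-level reduction is from [9].

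**On Cross-ratios.** The logarithm of the largest cross-ratio is Birkhoff's projective diameter [4], and bounding it is a local form of the bounded-range condition [5]. The Birkhoff–Hopf theorem [4, 7] controls the second singular value, whereas we need the sum of all squared singular values. Our proofs borrow Cassels' inequality [19], Landau's argument for tournament scores [11], and Szemerédi's regularity method [17].

**On Re-identification after Shuffling.** Su et al. [16] bound the average success probability of re-identification for shuffled LDP reports. $Pk$-anonymity instead constrains every possible release. Hiding records among dummies is a known idea in the shuffle model; see [12] and its references.

### 1.4 Organization of Paper

Section 2 fixes the setting. Section 3 proves the matrix inequalities, and Section 4 applies them to reconstruction. Section 5 evaluates the bounds numerically, and Section 6 concludes.

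## 2 Preliminaries

### 2.1 Basic Settings

A private table assigns to person $i\le n$ a value $X_i\in\{1,\dots,d\}$, where $d\ge2$. Several attributes are bundled into one. Person $i$ independently draws a report $Y_i$ from row $X_i$ of a stochastic matrix $A$, and the reports are released in uniformly random order. We allow any finite set of reports and discard zero columns.

The cross tabulation is $N=\sum_ie_{X_i}$, where $e_x$ is the $x$-th unit vector. An estimator $\hat N$ is *unbiased* if $\mathbb E\hat N=N$ for every table. Its *error* is the maximum of $\mathbb E|\hat N-N|^2$ over all tables, with $|\cdot|$ the Euclidean norm.

### 2.2 Notation

We assume $1<k<n$ and use the following symbols.

- $\lambda=\sqrt{(n-1)/(k-1)}$, $\varepsilon=\ln\lambda$, and $\kappa=(\lambda-1)^2/(4\lambda)=\sinh^2(\varepsilon/2)\ge\varepsilon^2/4$.
- The *normalized error* is the error divided by $n(d-1)/(4\kappa)$.
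- $C(A)$ is the infimum of the normalized error over unbiased estimators.
- $C^*$ is the infimum of $C(A)$ over $Pk$-anonymous $A$.
- $\mathrm{sr}(B)=\|B\|_F^2/\|B\|^2$ is the *stable rank*, where $\|B\|$ is the operator norm.
- $F(S)=4\kappa(d-S)/(d(S-1))$, which is decreasing for $S>1$.

Let $X$ have a positive distribution $p$, and let $Y$ be its report. Write $P(y)=\sum_xp_xA_{xy}$, and let $\pi_y$ be the posterior of $X$ given $Y=y$. Put
$$B_{xy}=A_{xy}\sqrt{p_x/P(y)},\qquad G=BB^{\mathsf T}.$$
The positive vector $\sqrt p$ is an eigenvector of $G$ with eigenvalue $1$. Hence $\|B\|=1$ and $\mathrm{sr}(B)=\operatorname{tr}G$. Since $\mathbb E[\pi_Y(x)\pi_Y(v)]=\sqrt{p_xp_v}\,G_{xv}$, we have
$$\mathbb E|\pi_Y-p|^2=\sum_xp_x(G_{xx}-p_x),\qquad \mathbb E|e_X-\pi_Y|^2=\sum_xp_x(1-G_{xx}),\tag{1}$$
and all summands are nonnegative. Unless stated otherwise, $p$ is uniform.

### 2.3 *Pk*-anonymity on PRAM

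A mechanism is *$Pk$-anonymous* if, for every prior on tables and every possible release, each person owns each released record with posterior probability at most $1/k$.

**Definition 1.** A matrix $B$ is *$\lambda$-bounded* if its entries are positive and $B_{xy}B_{x'y'}\le\lambda^2B_{xy'}B_{x'y}$ for all $x,x',y,y'$.

Rescaling rows and columns preserves this property. We write $\bar S$ for the supremum of $\mathrm{sr}(B)$ over $\lambda$-bounded matrices with $d$ rows.

**Theorem 1** ([8, Theorem 3]). *PRAM with matrix $A$ is $Pk$-anonymous if and only if $A$ is $\lambda$-bounded.*

The statement in [8] concerns square matrices. Appendix A gives a short proof for all shapes.

### 2.4 Subset Selection

**Lemma 1.** *Suppose that $G$ acts on $\mathbf 1^\perp$ as a positive scalar, and that the row and column relabelings preserving $A$ are transitive on rows. Then $C(A)\le F(\operatorname{tr}G)$.*

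*(Proof of Lemma 1)* Put $S=\operatorname{tr}G$, so that the scalar is $\sigma=(S-1)/(d-1)$. Sum the vector $\mathbf 1/d+(\pi_y-\mathbf 1/d)/\sigma$ over the released records $y$. This is unbiased because $\mathbb E[\pi_Y\mid X=x]=Ge_x$. For uniform $X$, (1) shows that one record contributes the error
$$\frac{S-1}{d\sigma^2}-\frac{d-1}d=\frac{(d-1)(d-S)}{d(S-1)}.$$
By transitivity, the contribution is the same for every $x$. □

In *subset selection*, the reports are the $s$-element sets of values, where $1\le s<d$. The entry $A_{xy}$ is proportional to $\lambda$ if $x\in y$, and to $1$ otherwise. The case $s=1$ is retention-replacement on the joint attribute.

This matrix is $\lambda$-bounded and $\varepsilon$-LDP. Lemma 1 applies with $\operatorname{tr}G=d(s\lambda^2+d-s)/(s\lambda+d-s)^2$, and gives
$$C^*\le C_s:=2+\frac{\lambda(s-1)}{d-s}+\frac{d-s-1}{\lambda s}.\tag{2}$$

## 3 Stable Rank under Bounded Cross-ratios

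### 3.1 Upper Bounds

**Theorem 2.** *Let $B$ be $\lambda$-bounded with $d$ rows, and let $S=\mathrm{sr}(B)$.*

- *(a) $1/S\ge\theta+(1-\theta)/d$, where $\theta=2\lambda/(\lambda^2+1)$.*
- *(b) $\sqrt S\le\lambda\sqrt m/(\lambda+m)+\varepsilon+3/2$, where $m=\min(d,\lambda)$.*
- *(c) $S\le1+\xi^2/(4(\xi+1))$, where $\xi=(\lambda-1)^2/(\lambda-1-\varepsilon)$.*
- *(d) If $\lambda^2\le3$, then $S\le\varepsilon\coth\varepsilon$.*

Part (c) gives $S\le(1/4+o(1))\lambda$, which subset selection attains as $\lambda\to\infty$ with $d\gg\lambda$. Section 3.2 shows that (d) is sharp as $d\to\infty$.

*(Proof of Theorem 2(a))* Scale $B$ so that $\|B\|=1$, and put $G=BB^{\mathsf T}$ and $g_x=G_{xx}$. For rows $x\ne v$, all ratios $B_{xy}/B_{vy}$ lie in some interval $[a,\lambda^2a]$. Summing $(\lambda^2aB_{vy}-B_{xy})(B_{xy}-aB_{vy})\ge0$ over $y$ gives
$$(\lambda^2+1)aG_{xv}\ge g_x+\lambda^2a^2g_v\ge2\lambda a\sqrt{g_xg_v}.$$
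Thus $G_{xv}\ge\theta\sqrt{g_xg_v}$. Testing $G$ on the vector $\sqrt g$ yields
$$S\ge\sum_{x,v}\sqrt{g_xg_v}\,G_{xv}\ge\theta S^2+(1-\theta)\sum_xg_x^2\ge S^2\Big(\theta+\frac{1-\theta}d\Big).\qquad\square$$

*(Proof of Theorem 2(b))* Now scale $B$ so that $J_{xy}=B_{xy}^2$ is a probability distribution. Let $J^\circ$ be the product of its marginals. Their square roots are unit vectors, so
$$\zeta:=\sum\sqrt{JJ^\circ}\le\|B\|=S^{-1/2}.$$
Let $I=\mathrm{KL}(J\|J^\circ)\le\ln d$ and $L=\mathrm{KL}(J^\circ\|J)$. Draw $(x,y)$ and $(x',y')$ independently from $J$. As $J$ and $J^\circ$ have equal marginals,
$$I+L=\sum(J-J^\circ)\ln J=\mathbb E\ln\frac{B_{xy}B_{x'y'}}{B_{xy'}B_{x'y}}\le2\varepsilon.$$

Let $E=\{J\ge J^\circ\}$ and $Z=\ln(J/J^\circ)$. Outside $E$, both $J$ and $-JZ$ are at most $\sqrt{JJ^\circ}$; the latter uses $\ln t\le\sqrt t$. Hence $\sum_EJ\ge1-\zeta$ and $\sum_EJZ\le I+\zeta$. The tangent inequality $e^{-Z/2}\ge e^{-I/2}(1+(I-Z)/2)$ gives
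$$\sum_E\sqrt{JJ^\circ}=\sum_EJe^{-Z/2}\ge e^{-I/2}\Big(1-\frac{3+I}2\zeta\Big).$$
Exchanging $J$ and $J^\circ$ gives the same bound on the complement of $E$, with $L$ in place of $I$.

Adding the two bounds, we obtain $\zeta\ge\sigma(1-(\varepsilon+3/2)\zeta)$, where $\sigma=e^{-I/2}+e^{-L/2}$. Therefore $\sqrt S\le1/\zeta\le1/\sigma+\varepsilon+3/2$. Finally, since $e^I\le d$,
$$\sigma\ge e^{-I/2}+e^{I/2}/\lambda\ge(\lambda+m)/(\lambda\sqrt m).\qquad\square$$

*(Proof of Theorem 2(c) and (d))* We first show that one rescaling of the rows makes every column less spread out than a uniform variable.

**Lemma 2.** *Let $B$ be $\lambda$-bounded, and let $\nu$ be a positive distribution on its rows. There are weights $w_x>0$ with the following property. For every column $y$, let $f$ be the function $x\mapsto\ln(B_{xy}/w_x)$ minus its $\nu$-mean. Then $|f|\le\varepsilon$, and $\mathbb E_\nu\Psi(f)\le\mathbb E\Psi(U)$ for every convex $\Psi$ on $[-\varepsilon,\varepsilon]$, where $U$ is uniform on that interval.*

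*(Proof of Lemma 2)* Let $D(x,v)=\max_y\ln(B_{xy}/B_{vy})$, so that $D(x,v)+D(v,x)\le2\varepsilon$. Put
$$\omega(x,v)=\tfrac12\big(D(x,v)-D(v,x)\big),\qquad \ln w_x=\sum_v\nu_v\,\omega(x,v).$$
For fixed $y$, the function $a(x,v)=\ln(B_{xy}/B_{vy})-\omega(x,v)$ is antisymmetric and at most $\varepsilon$. Moreover, $f_x=\sum_v\nu_va(x,v)$, so $|f|\le\varepsilon$. If a set $E$ of rows has weight $t$, antisymmetry gives
$$\sum_{x\in E}\nu_xf_x=\sum_{x\in E,\ v\notin E}\nu_x\nu_va(x,v)\le\varepsilon t(1-t).$$
The right side is the integral of the decreasing quantile function of $U$ over $[0,t]$. The corresponding integral for $f$ is piecewise linear in $t$, and we have bounded it at its breakpoints. By concavity the bound holds for all $t$, with equality at $t=1$. This is the Hardy–Littlewood–Pólya criterion [6] for the stated convex inequality. □(Lemma 2)

Let $\|B\|=1$, $G=BB^{\mathsf T}$ and $\nu_x=G_{xx}/S$. Suppose that every column satisfies $\mathbb E_\nu e^{2f}\le S'(\mathbb E_\nu e^f)^2$, that is,
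$$\sum_x\nu_xB_{xy}^2/w_x^2\le S'\Big(\sum_x\nu_xB_{xy}/w_x\Big)^2.$$
Put $z_x=\nu_x/w_x$ and sum over $y$. We get $S|z|^2\le S'|B^{\mathsf T}z|^2\le S'|z|^2$, so $S\le S'$. It remains to find $S'$.

For (c), the ratio $(e^f-1)^2/(e^f-1-f)$ is the average of $2e^t$ over $t$ between $0$ and $f$, with weight $|e^t-1|$. For $f\le\varepsilon$ it is therefore at most its value $\xi$ at $\varepsilon$. With $M=\mathbb E_\nu e^f$ and $\mathbb E_\nu f=0$, this gives
$$\mathbb E_\nu e^{2f}\le(\xi+2)M-(\xi+1)\le\frac{(\xi+2)^2}{4(\xi+1)}M^2.$$

For (d), take $\Psi(t)=(e^t/\cosh\varepsilon-1)^2$. It is convex where $e^t/\cosh\varepsilon\ge1/2$, which covers $[-\varepsilon,\varepsilon]$ when $\lambda^2\le3$. Hence
$$1-\frac{(\mathbb E_\nu e^f)^2}{\mathbb E_\nu e^{2f}}=\min_c\mathbb E_\nu(ce^f-1)^2\le\mathbb E\Psi(U)=1-\frac{\tanh\varepsilon}\varepsilon.\qquad\square$$

### 3.2 Problem with the Stable Rank for Small $\lambda$

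Consider the $d\times d$ *cyclic matrix*
$$A_{xy}\propto\lambda^{-2((y-x)\bmod d)/d}.$$
The ratio of two distinct rows takes two values, which differ by the factor $\lambda^2$. Thus $A$ is $\lambda$-bounded. It is doubly stochastic, and summing geometric series gives
$$\operatorname{tr}G=\mathrm{sr}(A)=d\tanh(\varepsilon/d)\coth\varepsilon.$$
This tends to $\varepsilon\coth\varepsilon$ as $d\to\infty$, so Theorem 2(d) is sharp. The example has two further consequences.

First, subset selection is not always optimal. For $d=3$, the matrix $G$ is a symmetric circulant and hence scalar on $\mathbf 1^\perp$. As $\lambda\to1$ we have $\operatorname{tr}G-1\sim8\varepsilon^2/27$, so Lemma 1 gives $C(A)\le9/4+o(1)$. In contrast, $C_1$ and $C_2$ tend to $3$.

Second, the lower bound $C^*\ge F(\bar S)$, proved in Section 4, cannot suffice. As $d\to\infty$ and then $\lambda\to1$, it tends to $3$, whereas the true value will turn out to be $4$. The next theorem closes this gap. It shows that for bounded $\lambda$, any advantage over $\varepsilon$-LDP is essentially confined to a bounded number of directions.

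### 3.3 Removing a Bounded Number of Directions

**Theorem 3.** *Fix $\lambda_0>1$ and $0<\eta<1$. There is an integer $r=r(\eta)$ with the following property. For $\lambda\le\lambda_0$ and any $\lambda$-bounded stochastic matrix $A$, the private values can be partitioned into at most $r$ classes so that*
$$\operatorname{tr}(\Pi G)\le(1+O(\eta))\kappa.$$
*Here $\Pi$ is the orthogonal projection onto the vectors with sum zero on every class. The implied constant depends only on $\lambda_0$.*

*(Proof of Theorem 3)* Give the rows weights $1/d$ and the columns weights $P(y)$. Put $K_{xy}=A_{xy}/P(y)$. Then $K$ is $\lambda$-bounded, and each row and each column has mean $1$.

For any $x,v$ there is a $y'$ with $A_{xy'}\le A_{vy'}$. Therefore $A_{xy}\le\lambda^2A_{vy}$ for all $y$. Consequently $|\ln K|\le2\varepsilon$ and $K=1+O(\varepsilon)$.

*Step 1: a regular partition.* Divide $[-2\varepsilon,2\varepsilon]$ into $q=\lceil4/\eta\rceil$ equal intervals. Color each entry by the interval containing $\ln K_{xy}$, and put $\gamma=(\eta/q)^4/5$.

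Given partitions of the rows and columns, call the product of a row class $s$ and a column class $t$ a *block*. A block is *regular* if the following holds for every color and every subrectangle. The weight of that color in the subrectangle differs from the value predicted by its density in the block by at most $\gamma$ times the block's weight.

Suppose that irregular blocks have total weight above $\gamma$. Refining by one violating subrectangle from each raises the mean of the sum of squared color densities by at least $\gamma^3$. That mean is at most $1$. We thus reach partitions into at most $r(\eta)$ classes whose irregular blocks have total weight at most $\gamma$.

Let $m(s,t)$ and $v(s,t)$ be the mean and variance of $K$ in a block, and let $T$ be the weighted mean of $v$. Since class averages minimize squared deviations,
$$\operatorname{tr}(\Pi G)=\frac1d\sum_yP(y)|\Pi K_{\cdot y}|^2\le T.$$
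It suffices to bound $T$, and we may assume $T\ge\kappa$.

*Step 2: a constraint between blocks.* In a regular block, call a color *frequent* if its density is at least $\eta/q$. Let $l$, $h$ and $m'$ be the minimum, maximum and mean of $K$ over the entries of frequent colors. The other entries form a fraction at most $\eta$, so
$$m'=m+O(\eta\varepsilon),\qquad v\le(h-m')(m'-l)+O(\eta\varepsilon^2).\tag{3}$$
In irregular blocks put $l=h=m'=m$; there we use only $v=O(\varepsilon^2)$.

Suppose that the four blocks formed by $s,s'$ and $t,t'$, not necessarily distinct, are regular. Choose a frequent color in each, and draw $x\in s$, $x'\in s'$, $y\in t$, $y'\in t'$ independently. In the probability of this color pattern, replace the four indicators by their densities one at a time. Each replacement costs at most $\gamma$, because once the other two indices are fixed, the remaining factors form a product of a row function and a column function with values in $[0,1]$. The pattern therefore has probability at least $(\eta/q)^4-4\gamma>0$.

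As $K$ is $\lambda$-bounded and each color has logarithmic width at most $\eta\varepsilon$, it follows that
$$h(s,t)\,h(s',t')\le\mu^2\,l(s,t')\,l(s',t),\qquad \mu=\lambda^{1+2\eta}.\tag{4}$$
In particular, $h\le\mu l$ in every block.

*Step 3: rescaling the rows.* Let $p_s$ be the weight of the class $s$, let $v_s=\sum_tP(t)v(s,t)$, and put $\nu_s=p_sv_s/T$. Since $T\ge\varepsilon^2/4$, we have $\nu_s=O(p_s)$. Let $\beta_t$ be the $\nu$-weight of the classes $s$ for which $(s,t)$ is irregular. Then $\sum_tP(t)\beta_t=O(\eta)$.

Let $D(s,s')$ be the maximum of $\ln(h(s,t)/l(s',t))$ over those $t$ for which both blocks are regular, or $0$ if there is none. Then $|D|\le4\varepsilon$, and (4) gives $D(s,s')+D(s',s)\le2\ln\mu$. Define $\omega$ and $w$ from $D$ and $\nu$ as in Lemma 2. Then $|\ln w|\le4\varepsilon$ and $\mathbb E_\nu\ln w=0$.

Fix $t$, and put $L=\mathbb E_\nu[l(s,t)/w_s]$ and $\mu_t=\mu e^{8\varepsilon\beta_t}$. For regular $(s,t)$, the quantity
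$$\ln h(s,t)-\ln l(s',t)-\omega(s,s')$$
is at most $\ln\mu$ if $(s',t)$ is regular, and at most $8\varepsilon$ otherwise. Averaging over $s'\sim\nu$ and using the AM–GM inequality gives $h(s,t)/w_s\le\mu_tL$. Together with $h\le\mu_tl$, this yields
$$(h-l)/w_s\le(\mu_t-1)L.$$
The last inequality also holds trivially in irregular blocks.

Put $a_s=(m'-l)/w_s\ge0$ and $\bar a=\mathbb E_\nu a_s$. By concavity and then AM–GM,
$$\mathbb E_\nu\frac{(h-m')(m'-l)}{w_s^2}\le\bar a\big((\mu_t-1)L-\bar a\big)\le\frac{(\mu_t-1)^2}{4\mu_t}(L+\bar a)^2.$$
The coefficient on the right is $\kappa+O(\varepsilon^2(\eta+\beta_t))$, and $L+\bar a=\mathbb E_\nu[m'/w_s]$. With (3), we obtain
$$\sum_s\frac{\nu_sv(s,t)}{w_s^2}\le\kappa\Big(\sum_s\frac{\nu_sm(s,t)}{w_s}\Big)^2+O(\varepsilon^2(\eta+\beta_t)).\tag{5}$$

*Step 4: averaging.* Put $z_s=\nu_s/(p_sw_s)$ and $Z=\sum_sp_sz_s^2$. By Jensen's inequality, $Z\ge(\mathbb E_\nu w^{-1})^2\ge1$.

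The left side of (5) has mean $TZ$ over $t$. Since $\sum_sp_sm(s,t)=1$, the square on the right is at most $\sum_sp_sm(s,t)z_s^2$. This has mean $Z$, because $\sum_tP(t)m(s,t)=1$. Hence $TZ\le\kappa Z+O(\eta\varepsilon^2)$, which gives $T\le(1+O(\eta))\kappa$. □

## 4 Applying the Bounds to Reconstruction

Define
$$\varphi(c)=\begin{cases}2+c&(c\le1),\\ 4-1/c&(c\ge1).\end{cases}$$

**Theorem 4** (optimal error of $Pk$-anonymous PRAM).

- *(a) For all $d\ge2$ and $1<k<n$, we have $2\le F(\bar S)\le C^*\le\min_sC_s<4$.*
- *(b) Along any sequence of parameters with $d+\lambda\to\infty$,*
$$\varphi(d/\lambda)-o(1)\le C^*\le\min_sC_s\le\varphi(d/\lambda)+0.122+o(1).$$
*The term $0.122$ can be omitted if $d\le\lambda$, if $d/\lambda\to\infty$, or if $d/\lambda$ tends to a positive integer.*

For $d=2$ we have $C_1=2$, so retention-replacement is exactly optimal for every $n$ and $k$. In the three cases listed in (b), $Pk$-anonymity permits asymptotically the same accuracy as the stricter requirement of $\varepsilon$-LDP.

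*(Proof of Theorem 4)* We begin with the statistical step.

**Lemma 3.** *Let $\Pi$ be the orthogonal projection onto a subspace of $\mathbf 1^\perp$ of dimension $d'\ge1$, and let $T=\operatorname{tr}(\Pi G)$. Every unbiased estimator has error at least $nd'(d'-T)/(dT)$.*

*(Proof of Lemma 3)* Draw the $X_i$ independently and uniformly, and give the estimator the reports in their original order. Put
$$M=\sum_i\pi_{Y_i},\qquad U=\Pi(N-M),\qquad W=\Pi M,\qquad \Delta=N-\hat N.$$
Let $a=\mathbb E|U|^2=n(d'-T)/d$ and $b=\mathbb E|W|^2=nT/d$.

The vector $U$ has mean zero given the reports. Hence $\mathbb E\langle U,W\rangle=0$ and $\mathbb E\langle\Delta,U\rangle=a$. The vector $U+W=\Pi N$ is a function of the table, so unbiasedness gives $\mathbb E\langle\Delta,U+W\rangle=0$. Thus $\mathbb E\langle\Delta,W\rangle=-a$. If $T=0$, this shows that no unbiased estimator exists. Otherwise Bessel's inequality gives
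$$\mathbb E|\Delta|^2\ge a+a^2/b,\tag{6}$$
which is the claim. □(Lemma 3)

*Part (a).* Projecting onto all of $\mathbf 1^\perp$ gives $C(A)\ge F(\operatorname{tr}G)\ge F(\bar S)$. By Theorem 2(a),
$$F(\bar S)=\frac{4\kappa}d\cdot\frac{d/\bar S-1}{1-1/\bar S}\ge\frac{4\kappa\theta}{1-\theta}=2.$$
For the upper bound, take $s=\lceil(d-1)/(\lambda+1)\rceil$ in (2). The first fraction is then below $1$, and the second is at most $1$.

*Lower bound in (b).* Passing to subsequences, we may assume that $\lambda\to\infty$ or that $\lambda$ is bounded.

Let $\lambda\to\infty$. If $d\le\lambda^{3/4}$, then $\varphi(d/\lambda)\to2$ and (a) suffices. Otherwise $m=\min(d,\lambda)\ge\lambda^{3/4}$, and Theorem 2(b) gives
$$\frac\lambda{\bar S}\ge\frac{(\lambda+m)^2}{\lambda m}-O\Big(\frac{\varepsilon\lambda}{m^{3/2}}\Big)=\frac\lambda m+2+\frac m\lambda-o(1).$$
Therefore
$$F(\bar S)\ge\Big(1-\frac1\lambda\Big)^2\Big(\frac\lambda{\bar S}-\frac\lambda d\Big)\ge\varphi(d/\lambda)-o(1).$$

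Now let $\lambda$ be bounded, so that $d\to\infty$. Fix $\eta$ and apply Lemma 3 to the projection of Theorem 3. Here $d'\ge d-r(\eta)$ and $T\le(1+O(\eta))\kappa$. Hence $C(A)\ge4-O(\eta)-o(1)$, uniformly in $A$. Let $\eta\to0$.

*Upper bound in (b).* If $d\le\lambda$, then $C_1\le\varphi(d/\lambda)$. If $d/\lambda\to\infty$, use (a). In the remaining case we may assume $d/\lambda\to c\in[1,\infty)$, so that $\lambda\to\infty$. Then
$$C_s\to\varphi(c)+\frac sc+\frac cs-2.$$
Take $s=c$ if $c$ is an integer. Otherwise take an integer $s$ within a factor $\sqrt2$ of $c$. The excess is then at most $3/\sqrt2-2<0.122$. □

### 4.1 Biased Reconstruction

Iterative reconstruction methods are usually biased. They obey the same limits when the table is large enough.

**Theorem 5.** *Consider a sequence of parameters with*
$$\frac{n}{d\ln d\,(1+d/\kappa)}\to\infty.$$
*Under $Pk$-anonymous PRAM, every estimator has normalized error at least $F(\bar S)-o(1)\ge2-o(1)$. If also $d+\lambda\to\infty$, its normalized error is at least $\varphi(d/\lambda)-o(1)$.*

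The condition says that the average count $n/d$ exceeds both the sampling noise and the reconstruction noise of a cell by a factor much larger than $\sqrt{\ln d}$. The proof is in Appendix B.

### 4.2 PRAM with Different Matrices

Suppose that a public lottery, independent of the table, assigns a matrix $A^i$ to each person $i$. The matrices share one set of reports. We require $Pk$-anonymity for every outcome of the lottery.

**Theorem 6.** *Let $k\ge2$ be an integer and let $n>kd$. The least error $R$ over all such schemes and all estimators satisfies*
$$\frac{n(d-1)}{\lambda^2+d-1}\le R\le\frac{k(d-1)n^2}{(n-1)(n-kd)}.$$
*The upper bound is attained by an unbiased estimator.*

When $n/(kd)\to\infty$, the two sides are asymptotic to $(k-1)(d-1)$ and $k(d-1)$. The construction below claims anonymity only; it is not differentially private.

*(Proof of Theorem 6)* Choose $kd$ persons at random, and have $k$ of them report each value regardless of their data. The others report truthfully. Each value appears at least $k$ times, so the release is $k$-anonymous and hence $Pk$-anonymous [8, Lemma 1]. Subtract $k$ from each count and multiply by $n/(n-kd)$. The variance formula for sampling without replacement gives the upper bound.

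For the lower bound, fix the lottery and a table. Given the release, person $i$ has reported $y$ with probability at most $1/k$ times the number of records equal to $y$. Taking expectations gives $kA^i_{X_iy}\le\sum_jA^j_{X_jy}$. As the table is arbitrary,
$$(k-1)\max_xA^i_{xy}\le\sum_{j\ne i}\min_xA^j_{xy}.$$
Let $\bar a$ and $\bar b$ be the averages over $i$ of $d^{-1}\sum_y\max_xA^i_{xy}$ and $\sum_y\min_xA^i_{xy}$. Summing the display over $i$ and $y$ gives $d\bar a\le\lambda^2\bar b$. The entries of each matrix total $d$, so $d\bar a+(d-1)\bar b\le d$. It follows that $1-\bar a\ge(d-1)/(\lambda^2+d-1)$.

Now draw the table uniformly and reveal the ordered reports. If $\pi^i$ is the posterior of $X_i$, the Bayes error is
$$\sum_i\mathbb E(1-|\pi^i|^2)\ge\sum_i\mathbb E\big(1-\max_x\pi^i(x)\big)=n(1-\bar a).\qquad\square$$

## 5 Numerical Results

We evaluate the formulas in two settings of [8]: its worked example and its four-attribute census experiment. The comparison concerns unbiased reconstruction and squared error. It does not reproduce the $L^1$ experiments of that paper.

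Suppose that each attribute, with $d_j$ values, is randomized with retention probability $\rho$. Matrix inversion then has error
$$n\Big(\frac1d\prod_j\Big(1+\frac{d_j-1}{\rho^2}\Big)-1\Big).$$
The calibration of [8] gives $\rho\approx0.303$ and $\rho\approx0.451$ in the two settings. The table lists normalized errors. Its last column follows from Theorems 2(c) and 4(a).

| $n$ | $k$ | Attribute sizes | Attribute-wise retention-replacement | Subset selection | Lower bound for all matrices |
|---|---|---|---|---|---|
| 100,000 | 100 | 2, 5, 10 | 158 | 3.66 ($s=3$) | 3.20 |
| 2,458,285 | 2 | 2, 18, 12, 3 | 278 | 2.83 ($s=1$) | 2.76 |

In the census setting, randomizing the attributes jointly comes within about 2% of the best that any $Pk$-anonymous matrix can do.

## 6 Conclusions

We studied how accurately cross tabulations can be reconstructed, in worst-case squared error, from $Pk$-anonymous PRAM. The results are:

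- stable-rank bounds under a cross-ratio constraint, sharp for large dimension when $\lambda\to\infty$ or $\lambda^2\le3$;
- the optimal unbiased error within a factor of $2$ for all parameters;
- its asymptotic constant as $d+\lambda\to\infty$, when $d\le\lambda$ or when $d/\lambda$ tends to a positive integer or to infinity;
- the same lower bounds for biased estimators under a sample-size condition;
- a reduction from order $\sqrt{nk}$ to the optimal order $k$ per cell when matrices may differ and $n\gg kd$.

We have not closed the gap of at most $0.122$ for non-integer limits $d/\lambda>1$. The exact optimum for fixed $d\ge3$ and fixed $\lambda$ also remains open. The cyclic matrix shows that it is not always attained by subset selection.

## References

1. R. Agrawal, R. Srikant, D. Thomas. Privacy preserving OLAP. SIGMOD, 2005.
2. F. Ayed, M. Battiston, F. Camerlenghi. An information theoretic approach to post randomization methods under differential privacy. arXiv:2009.11257.
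3. L. P. Barnes, W.-N. Chen, A. Özgür. Fisher information under local differential privacy. IEEE J. Sel. Areas Inf. Theory, 2020.
4. G. Birkhoff. Extensions of Jentzsch's theorem. Trans. Amer. Math. Soc. 85, 1957.
5. D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS, 2019.
6. G. H. Hardy, J. E. Littlewood, G. Pólya. Some simple inequalities satisfied by convex functions. Messenger Math. 58, 1929.
7. E. Hopf. An inequality for positive linear integral operators. J. Math. Mech. 12, 1963.
8. D. Ikarashi, R. Kikuchi, K. Chida, K. Takahashi. $k$-anonymous microdata release via post randomisation method. arXiv:1504.05353.
9. P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. J. Mach. Learn. Res. 17, 2016.
10. P. Kooiman, L. Willenborg, J. Gouweleeuw. PRAM: a method for disclosure limitation of microdata. Statistics Netherlands, 1997.
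11. H. G. Landau. On dominance relations and the structure of animal societies III. Bull. Math. Biophys. 15, 1953.
12. T. Murakami, Y. Sei, R. Eriguchi. Fully oblivious differential privacy for frequency estimation in the augmented shuffle model with trusted processors. arXiv:2606.09402.
13. M. Pan. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523.
14. H.-Y. Park, S.-H. Nam, S.-H. Lee. Exactly optimal and communication-efficient private estimation via block designs. IEEE J. Sel. Areas Inf. Theory, 2024.
15. A. Shvets. The critical Rényi order for sharp minimax channel design. arXiv:2603.21197.
16. P. Su, H. Cheng, P. Wang. Bayesian advantage of re-identification attack in the shuffle model. arXiv:2511.03213.
17. E. Szemerédi. Regular partitions of graphs. Problèmes combinatoires et théorie des graphes, CNRS, 1978.
18. S. Wang et al. Mutual information optimally local private discrete distribution estimation. arXiv:1607.08025.
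19. G. S. Watson. Serial correlation in regression analysis I. Biometrika 42, 1955.
20. M. Ye, A. Barg. Optimal schemes for discrete distribution estimation under locally differential privacy. IEEE Trans. Inf. Theory 64, 2018.
21. M. Ye, A. Barg. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. arXiv:1810.07283.

## A Proof of Theorem 1

Let $A$ be $\lambda$-bounded, and fix the table and the release. The posterior weight of a matching between persons and records is the product of its transition probabilities. Take a matching that gives record $j$ to person $i$. Swapping $i$ with any of the other $n-1$ persons multiplies its weight by at least $\lambda^{-2}$. Each swapped matching determines the original one. The posterior of the link is therefore at most $1/(1+(n-1)\lambda^{-2})=1/k$. A general prior gives a mixture of such posteriors.

Conversely, give one person the value $x$ and all others the value $x'$. If $A_{xy}>0=A_{x'y}$, the report $y$ identifies that person. So all entries must be positive. Now release one record $y$ and $n-1$ records $y'$. The posterior of the link to the first record is
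$$\Big(1+(n-1)\frac{A_{xy'}A_{x'y}}{A_{xy}A_{x'y'}}\Big)^{-1}.$$
This is at most $1/k$ exactly when the cross-ratio is at most $\lambda^2$. □

## B Proof of Theorem 5

Choose $\alpha$ so that $\alpha/\ln d\to\infty$ and $d\alpha(1+d/\kappa)=o(n)$. Draw $p$ from the Dirichlet distribution with all parameters $\alpha$, and draw the $X_i$ independently from $p$. Put $\delta=\max_x|dp_x-1|$.

We first check that $\mathbb E\delta^2\to0$. Write $p_x=g_x/\sum_vg_v$ with independent Gamma$(\alpha)$ variables $g_x$. Their sum is independent of $p$, so $dp_x-1=\mathbb E[(g_x-\bar g)/\alpha\mid p]$, where $\bar g$ is their average. Hence $\mathbb E\delta^2\le4\,\mathbb E\max_x(g_x/\alpha-1)^2$. This tends to zero by the Chernoff and union bounds.

Let $\pi_y$ now be the posterior under $p$, and let $M=\sum_i\pi_{Y_i}$. For a projection $\Pi$ as in Lemma 3, put
$$U=\Pi(N-M),\qquad W=\Pi(M-np)-d\alpha\,\Pi p.$$
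The vector $U$ has mean zero given $p$ and the reports, and $W$ is a function of these. Moreover,
$$U+W=\Pi\big(N+\alpha\mathbf 1-(n+d\alpha)p\big)$$
has mean zero given the table and the reports, by the formula for the Dirichlet posterior mean. The proof of (6) therefore applies to every estimator. Since $\mathbb E|\Pi p|^2\le1/(d\alpha)$, the two second moments satisfy
$$a=n\,\mathbb E|\Pi(e_X-\pi_Y)|^2,\qquad b\le n\,\mathbb E|\Pi(\pi_Y-p)|^2+d\alpha.$$

First let $\Pi$ project onto $\mathbf 1^\perp$. The bound $\operatorname{tr}G\le\bar S$ holds for every $p$, so (1) gives
$$a\ge(1-\mathbb E\delta)\,\frac{n(d-\bar S)}d,\qquad b\le(1+\mathbb E\delta)\,\frac{n(\bar S-1)}d+d\alpha.$$
The inequality $F(\bar S)<4$ means $(d-1)/(\bar S-1)<1+d/\kappa$. Hence $d\alpha=o(n(\bar S-1)/d)$. By (6), the normalized error is at least $(1-o(1))F(\bar S)$. This proves the first claim, and also the second when $\lambda\to\infty$.

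It remains to treat bounded $\lambda$ and $d\to\infty$. Take $\Pi$, $K$ and $P$ from Theorem 3 and its proof; they refer to the uniform distribution. Under $p$, the probability of a report $y$ is $P(y)$ times
$$1+\sum_x(p_x-1/d)(K_{xy}-1)=1+O(\delta\varepsilon),$$
and this factor lies in $[\lambda^{-2},\lambda^2]$. Consequently $d(\pi_y(x)-p_x)=K_{xy}-1+O(\delta\varepsilon)$. By Theorem 3,
$$\mathbb E|\Pi(\pi_Y-p)|^2\le\frac{(1+O(\eta))\kappa+O\big(\varepsilon^2\,\mathbb E(\delta+\delta^2)\big)}d.$$
Thus $b\le(1+O(\eta)+o(1))\,n\kappa/d$. Also,
$$\frac an=\frac{d'}d-\mathbb E|\Pi p|^2-\mathbb E|\Pi(\pi_Y-p)|^2\to1.$$
By (6), the error is at least $a^2/b\ge(1-O(\eta)-o(1))\,nd/\kappa$. The normalized error is therefore at least $4-O(\eta)-o(1)$. Letting $\eta\to0$ completes the proof. □
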